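\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\gep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace#1}
\newcommand{\keywords}[1]{\noindent\emph{Keywords:}\enspace#1}

\numberwithin{equation}{section}

\begin{document}

\title{Pointwise attainability conditions and the modulus of continuity\\ of the minimum time for polynomial control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
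\maketitle

\begin{abstract}
Soravia's Hamiltonian condition of order $k$ at a boundary point $x_o$ of a smooth fat target bounds the minimum time function by $C|x-x_o|^{1/k}$. We study the regularity that follows when such a condition holds at every boundary point. Given any modulus of continuity $\omega$, we construct an affine system in $\R^9$, with polynomial vector fields of degree at most four and a convex semialgebraic control set, which satisfies a condition of order at most two at every boundary point of a half-space. Its minimum time function is continuous, but near the origin it is not bounded by any multiple of $\omega$ of the distance from the target. With controls in a cube the same happens in $\R^8$ at order three. Neither order can be lowered. First order conditions are known to give Lipschitz estimates. For analytic data and a compact subanalytic control set, we prove H\"older estimates under conditions of order at most two if the system is affine and the control set is a polytope or strictly convex, and under conditions of any order if the system is symmetric.
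\end{abstract}

\subjclass{Primary 93B05; Secondary 49L20, 35F21, 11J71.}

\keywords{Small time local attainability, minimum time function, H\"older regularity, polynomial systems, Liouville numbers}

\section{Introduction}

We study the minimum time $T(x)$ that a control system
\begin{equation}\label{eqsystem}
\left\{\begin{array}{l}
\dot x_t=F(x_t,a_t),\quad a_t\in A,\\
x_0=x\in\R^n,
\end{array}\right.
\end{equation}
needs to reach a fat target $\T=\{u\leq0\}$ with smooth boundary. Let $d(x)$ be the distance of $x$ from $\T$. Near a point $x_o\in\partial\T$ one can look for an estimate centered at that point,
\begin{equation}\label{eqpoint}
T(x)\leq C|x-x_o|^{1/k},\quad x\in B_\delta(x_o),
\end{equation}
or for an estimate in terms of the distance,
\begin{equation}\label{eqdist}
T(x)\leq Cd(x)^{\theta},\quad x\in B_\delta(x_o).
\end{equation}
The first, when valid at every boundary point, yields the continuity of $T$. The second is the one required for H\"older continuity of $T$ and of the solutions of related Hamilton-Jacobi equations, see \cite{bcd,bfs}.

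Soravia \cite{so} derives (\ref{eqpoint}) from a sign condition on iterated Hamiltonians of order at most $k$, computed at $x_o$ alone. We call it (D$_k$) and recall it in Section 2. He then obtains (\ref{eqdist}) with $\theta=1/k$ if $C$ and $\delta$ in (\ref{eqpoint}) do not depend on $x_o$ \cite[Proposition 3.4]{so}, and he leaves the passage from (\ref{eqpoint}) to (\ref{eqdist}) open for general systems. Our question is what can be said about $T$ if (D$_k$) holds at \emph{every} boundary point and no uniformity is assumed. For $C^\infty$ data a flat coefficient easily destroys (\ref{eqdist}), see Example \ref{exaplane}. For analytic data, and all the more for polynomial ones, the \L ojasiewicz inequality suggests that (\ref{eqdist}) should survive with some $\theta>0$.

Our main result, Theorem \ref{thmmain}, shows that it does not, and that no weaker modulus can replace the power. For every modulus $\omega$ there is a polynomial affine system in $\R^9$, with a half-space as target, such that (D$_2$) holds on the whole boundary and
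\begin{equation}\label{eqbad}
\limsup_{x\to0,\;x\notin\T}\frac{T(x)}{\omega(d(x))}=+\infty.
\end{equation}
The vector fields have degree at most four and the control set is convex and semialgebraic. The modulus only enters through the choice of one irrational parameter $\alpha$. If the controls are required to range in a cube, we obtain (\ref{eqbad}) in $\R^8$ with (D$_3$) on the whole boundary.

Both orders are the lowest possible. Condition (D$_1$) is Petrov's condition, which gives (\ref{eqdist}) with $\theta=1$ \cite{bf}. Theorem \ref{thmholder}, for analytic data and a compact subanalytic control set, shows that (D$_2$) on the whole boundary gives (\ref{eqdist}) for some $\theta>0$ if the system is affine and $A$ is a polytope or is strictly convex. For symmetric systems the same is true at every order. Thus in the class of all analytic systems, and also in the class of those with controls in a cube, a single step in $k$ leads from a H\"older estimate to the absence of any general modulus.

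The idea of the construction is the following. The boundary contains a half-line, parametrized by $w>0$, along which the strength of (D$_k$) is measured by the value $\mu(w)$ of a homogeneous optimal control problem. In that problem a trajectory can earn a small reward at its start. To keep the reward it must then follow an expanding spiral, whose two phases run along a line of slope $\alpha$ on a torus, in logarithmic time. It can stop without loss only when the phases are close to a prescribed point. Since $\alpha$ is irrational this eventually occurs, so that $\mu(w)>0$. But $\mu(w)$ is exponentially small in the waiting time, and for a Liouville number $\alpha$ the wait can be as long as we like.

The closest earlier work on the passage from (\ref{eqpoint}) to (\ref{eqdist}) is Soravia's paper \cite{so2} on second order conditions. There (\ref{eqdist}) is proved with $\theta=1/2$ for symmetric systems and under an additional sign condition (Corollary 3.4 and Remark 3.5), and with possibly smaller exponents when the rate at which Petrov's condition degenerates is prescribed (Proposition 3.6). It is also shown that a second order condition at one point does not prevent discontinuities of $T$ nearby (Example 6.3). Bardi, Feleqi and Soravia \cite{bfs} prove (\ref{eqdist}) for symmetric systems with a transversal Lie bracket. Krastanov and Quincampoix \cite{kq} and Marigonda and Rigo \cite{mr} treat systems with drift under quantitative assumptions in a neighborhood of the target. Subanalytic geometry has been applied to value functions for instance by Tr\'elat \cite{tr}. Our positive results combine it with classical facts on orbits \cite{na,kre} and with a merging argument that Haim-Kislev \cite{hk} used for closed characteristics on polytopes.

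Some ingredients of the counterexamples also have precedents. Vijayaraghavan \cite{vi} used Liouville numbers to produce arbitrarily fast growth in algebraic differential equations. Self-similar switching goes back to Fuller \cite{fu}, and Kawski \cite{kaw} showed that local controllability may require an unbounded number of switches. Korda \cite{ko} has recently used quadratic penalties with a growing weight to enforce prescribed dynamics in a stability problem. Our question differs from Agrachev's \cite{ag}, which asks whether local controllability of an analytic system at a point forces a power rate at that point. Here the rate is known at every point, and only its uniformity is at stake.

Section 2 fixes the notation and shows how a homogeneous problem generates a control system. Section 3 proves the H\"older estimates. Section 4 constructs the two homogeneous problems and proves the main theorem. Section 5 contains some low dimensional examples, and the Appendix collects the facts on irrational rotations that we use.

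\section{Preliminaries and notations}

\subsection{Control systems and decrease rates}

Unless otherwise stated, we assume the following.
\begin{itemize}
\item[(A)] The control set $A$ is a compact subanalytic subset of a Euclidean space, and $F$ is real analytic in a neighborhood of $\R^n\times A$. The target is $\T=\{u\leq0\}$, where $u:\R^n\to\R$ is real analytic and $\nabla u\neq0$ on $\partial\T=\{u=0\}$.
\end{itemize}
Controls are measurable, and $T(x)$ is the infimum of the times at which a trajectory of (\ref{eqsystem}) lies in $\T$. Balls $B_R(x)$ are closed. The vector fields $F(\cdot,a)$, $a\in A$, are called \emph{available}, and an \emph{arc} is a piece of an integral curve of one of them. The system is \emph{symmetric} if $-f$ is available whenever $f$ is. It is \emph{affine} if $A$ is convex and $F(x,a)=f_o(x)+\sum_ia_if_i(x)$. A \emph{modulus} is a nondecreasing function $\omega:(0,+\infty)\to(0,+\infty)$ with $\omega(0+)=0$. The letters $c,C$ denote positive constants that depend only on the system at hand and may change from line to line.

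For a vector field $f$ let $H_fu=f\cdot\nabla u$. The \emph{balanced trajectory} of $f_1,\dots,f_m$ starts at $x_o$ and follows these fields in turn, each for a time $t$. By \cite[Proposition 2.6]{so} its end point satisfies
\begin{equation}\label{eqtaylor}
u(x_{mt})=u(x_o)+\sum_{i=1}^k\frac{t^i}{i!}(H_{f_1}\boxplus\dots\boxplus H_{f_m})^iu(x_o)+o(t^k),\quad t\to0+,
\end{equation}
where
$$(H_{f_1}\boxplus\dots\boxplus H_{f_m})^i=\sum_{i_1+\dots+i_m=i}\frac{i!}{i_1!\cdots i_m!}H_{f_1}^{i_1}\circ\dots\circ H_{f_m}^{i_m}.$$

\begin{defin}
Condition (D$_k$) holds at $x_o\in\partial\T$ if there are available vector fields $f_1,\dots,f_m$ and an integer $1\leq j\leq k$ such that $(H_{f_1}\boxplus\dots\boxplus H_{f_m})^iu(x_o)$ vanishes for $1\leq i<j$ and is negative for $i=j$.
\end{defin}

In the terminology of \cite{so}, $u$ has a decrease rate of order at most $k$ at $x_o$. By (\ref{eqtaylor}) this means that $u(x_{mt})/t^j$ has a finite negative limit as $t\to0+$. Theorem 3.1 of \cite{so} states that (D$_k$) at $x_o$ implies (\ref{eqpoint}).

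\subsection{From a homogeneous problem to a control system}

\begin{defin}
A \emph{homogeneous problem of order} $k\in\{2,3\}$ in $\R^l$ is given by the dynamics and the cost
$$\dot y_s=v(b_s),\quad y_0=0,\quad b_s\in U,\qquad J_w(t,b)=\int_0^t\ell(y_s,w,b_s)\,ds+\Psi(y_t),$$
where $w$ is a real parameter and:
\begin{itemize}
\item[(P1)] $\ell$ is a polynomial in $(y,w)$, homogeneous of degree $k-1$ in $y$ and affine in $w$, and $\Psi$ is a homogeneous polynomial of degree $k$;
\item[(P2)] $U$ is compact and semialgebraic, and $v$ and the coefficients of $\ell$ are continuous semialgebraic functions of $b\in U$;
\item[(P3)] there is a linear form $s(y)$ such that $s(v(b))=1$ for all $b\in U$.
\end{itemize}
The \emph{gain} of the problem is $\mu(w)=-\inf_bJ_w(1,b)$.
\end{defin}

By (P3) the form $s(y)$ equals the elapsed time along any trajectory, so we use the same letter for both. A change of scale $y_s\mapsto y_{\kappa s}/\kappa$, $t\mapsto t/\kappa$ maps trajectories to trajectories and preserves $J_w/t^k$. Hence
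\begin{equation}\label{eqscale}
\inf_bJ_w(t,b)=-\mu(w)t^k,\quad t>0.
\end{equation}

In $\R^{l+2}$, with variables $x=(y,w,z)$, we take $u(x)=z$ and define
$$f_b=\big(v(b),\;0,\;\ell(y,w,b)+\nabla\Psi(y)\cdot v(b)+4s(y)^3\big),\quad b\in U,$$
$$g_1=(0,\;0,\;-|y|^4),\qquad g_2=(0,\;-1,\;w).$$
Let $\mathcal F$ be the set of these vector fields and $K=\operatorname{co}(\mathcal F\cup\{0\})$. Both are compact semialgebraic subsets of the space of polynomial vector fields of degree at most four. The role of $g_1,g_2$ is to provide attainability off the half-line $\{y=0,\;w>0,\;z=0\}$ while giving no help to short trajectories that start above it.

\begin{prop}\label{proptransfer}
Suppose that $\mu(w)>0$ for all $w>0$. Consider the target $\{z\leq0\}$ and a system whose set $\mathcal G$ of available vector fields satisfies
\begin{equation}\label{eqsandwich}
\kappa\mathcal F\subset\mathcal G\subset\kappa^{-1}K
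\end{equation}
for some $\kappa>0$. Then (D$_k$) holds at every point of $\{z=0\}$, and
\begin{equation}\label{eqtransfer}
T(0,w,z)\geq cw\quad\hbox{whenever }0<w\leq1,\;z\geq\mu(w).
\end{equation}
\end{prop}

\begin{proof}
Multiplying all the fields of a balanced trajectory by $\kappa$ only rescales $t$, so we can check (D$_k$) with fields of $\mathcal F$. Consider a point $(y,w,0)$. If $y\neq0$ then $H_{g_1}u<0$. If $w<0$ then $H_{g_2}u<0$. If $w=0$ then $H_{g_2}u=0$ and $H^2_{g_2}u=-1$. In the remaining case $y=0$, $w>0$, choose a control with $J_w(1,b)<0$. By approximation we may assume that it takes constant values $b_1,\dots,b_m$ on $m$ intervals of equal length. The balanced trajectory of $f_{b_1},\dots,f_{b_m}$ satisfies
$$z_{mt}=(mt)^kJ_w(1,b)+(mt)^4,$$
and (D$_k$) follows because $k<4$.

To prove (\ref{eqtransfer}), first take a trajectory on $[0,t]$, $t\leq1$, which starts at $(0,w,z)$ and consists of finitely many arcs of fields in $\mathcal F\cup\{0\}$. Let $\sigma$ be the total time spent on the fields $f_b$, and $\beta$ the total time spent on $g_2$. Throughout $[0,t]$ we have $|y|\leq C\sigma$, and the second variable differs from $w$ by at most $\beta$. Erasing the intervals on which $y$ is at rest, we obtain a trajectory of the homogeneous problem of duration $\sigma$. By (\ref{eqscale}) and (P1), the arcs of the fields $f_b$ therefore add to $z$ at least $-\mu(w)\sigma^k-Ct\beta+\sigma^4$. The arcs of $g_1$ add at least $-Ct\sigma^4$, and those of $g_2$ add $w\beta-\beta^2/2$. Thus
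$$z_t\geq z-\mu(w)t^k+(1-Ct)\sigma^4+\left(w-Ct-\frac t2\right)\beta.$$
Hence there is $c_1\in(0,1)$, independent of $w$ and $z$, such that
$$z_t\geq z-\mu(w)t^k\quad\hbox{for }t\leq c_1w.$$
By the relaxation theorem, every trajectory driven by a measurable choice of fields in $K$ is a uniform limit of trajectories of the above kind, so it satisfies the same inequality. The right hand side is positive if $z\geq\mu(w)$. Finally, a trajectory of $\mathcal G$ of duration $t$ is a reparametrization of a trajectory of $K$ of duration $t/\kappa$. This gives (\ref{eqtransfer}) with $c=\kappa c_1$.
\end{proof}

\begin{rem}\label{remaffine}
There is always an affine system with $A=-A$ compact and semialgebraic that satisfies (\ref{eqsandwich}). Choose $f_o$ so that $2f_o$ is an interior point of $K$ in the linear span of $\mathcal F$, and let $\mathcal G=K\cap(2f_o-K)$. This set is compact, convex, semialgebraic and symmetric about $f_o$, and it contains $0$ and $\kappa\mathcal F$ for small $\kappa$. We take as $A$ the set $\mathcal G-f_o$, written in a basis of the span. If $\mathcal F=\{f_1,\dots,f_m\}$ is finite we can instead take
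$$F(x,a)=\sum_{i=1}^m\frac{1+a_i}2f_i(x),\quad A=[-1,1]^m,\quad\kappa=1/m.$$
\end{rem}

\section{H\"older estimates for analytic systems}

In this section we prove (\ref{eqdist}) in the cases where the number of switches can be bounded. We use the following facts, see van den Dries \cite{vdd}. The globally subanalytic sets include the semialgebraic sets and the graphs of analytic maps restricted to compact subanalytic sets. They are stable under Boolean operations, products and projections. A function $\psi:(0,1)\to\R$ with globally subanalytic graph either vanishes near $0$ or is asymptotic, as $r\to0+$, to a nonzero multiple of a rational power of $r$.

\begin{prop}\label{propbounded}
Assume (A) and let $x_o\in\partial\T$, $R>0$. Suppose that there is an integer $m$ such that from every point of $\partial\T\cap B_R(x_o)$ the set $\{u<0\}$ can be reached in arbitrarily short time with at most $m$ arcs. Then (\ref{eqdist}) holds for some $C,\theta,\delta>0$.
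\end{prop}

\begin{proof}
Let $\Phi(x,a_1,\dots,a_m,t_1,\dots,t_m)$ be the end point of the trajectory from $x$ that uses each control $a_i$ for a time $t_i$. For small $\sigma>0$ this map is analytic near $B_R(x_o)\times A^m\times[0,\sigma]^m$. For $x\in B_R(x_o)$ let $T_m(x)$ be the least value of $\sum t_i$ for which $u(\Phi)\leq0$ with some choice of the controls, if this value exists and is below $\sigma$. Otherwise let $T_m(x)=\sigma$. The function
$$\psi(r)=\sup\{T_m(x):x\in B_R(x_o),\;u(x)\leq r\}$$
is globally subanalytic.

Let $\gep>0$. By the assumption and continuous dependence on the initial point, each point of $\T\cap B_R(x_o)$ has a neighborhood in $B_R(x_o)$ on which $T_m<\gep$. By compactness these neighborhoods cover $B_R(x_o)\cap\{u\leq r\}$ for small $r$. Thus $\psi(0+)=0$, and so $\psi(r)\leq Cr^\theta$ for some $\theta>0$ and all small $r$. For $x\notin\T$ close to $x_o$ we conclude that
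$$T(x)\leq T_m(x)\leq Cu(x)^\theta\leq Cd(x)^\theta.\qedhere$$
\end{proof}

The next lemma bounds the number of arcs at order two. The merging step in its proof follows the idea used in \cite{hk}.

\begin{lem}\label{lemmerge}
Let the system be affine and $x\in\partial\T$. Let $G\subset A$ be a polytope with $\nu$ vertices such that $\nabla u(x)\cdot F(x,a)=0$ for all $a\in G$. If (D$_2$) holds at $x$ with controls in $G$, then $\{u<0\}$ can be reached from $x$ in arbitrarily short time with at most $\nu$ arcs.
\end{lem}

\begin{proof}
The function $Q(a,a')=H_{F(\cdot,a)}\circ H_{F(\cdot,a')}u(x)$ is affine in each variable. Consider a control on $[0,1]$ with values $a_i\in G$ on consecutive intervals of lengths $t_i$. If we rescale it to $[0,t]$, then (\ref{eqtaylor}) applied to the fields $t_iF(\cdot,a_i)$ gives $u(x_t)=Pt^2+o(t^2)$, where
$$P=\sum_{i<j}t_it_jQ(a_i,a_j)+\frac12\sum_it_i^2Q(a_i,a_i)=\int_0^1\!\!\int_0^sQ(a(r),a(s))\,dr\,ds.$$
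By assumption $P<0$ for some control. This control is a weak$^*$ limit of piecewise constant controls with values in the vertices of $G$. Along such a sequence the primitives converge uniformly, hence $P$ converges. So there are piecewise constant controls with values in the vertices and $P<0$. Choose one with the fewest intervals.

Suppose that $a_i=a_j$ for some $i<j$, and replace $(t_i,t_j)$ by $(t_i+h,t_j-h)$, where $-t_i\leq h\leq t_j$. The coefficient of $h^2$ in $P$ is $(\frac12+\frac12-1)Q(a_i,a_i)=0$. Thus $P$ is affine in $h$, and it is negative at one of the two ends of the range. There one interval disappears, which contradicts minimality. Therefore no vertex is used twice.
\end{proof}

We call a compact convex set \emph{strictly convex} if each of its proper exposed faces is a point.

\begin{thm}\label{thmholder}
Assume (A) and one of the following:
\begin{itemize}
\item[(i)] the system is affine, $A$ is a polytope or is strictly convex, and (D$_2$) holds at every point of $\partial\T$;
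\item[(ii)] the system is symmetric, and at every point of $\partial\T$ condition (D$_k$) holds for some $k$, which may depend on the point.
\end{itemize}
Then for every $x_o\in\partial\T$ there are $C,\theta,\delta>0$ such that (\ref{eqdist}) holds.
\end{thm}

\begin{proof}
We verify the assumption of Proposition \ref{propbounded} on $S=\partial\T\cap B_1(x_o)$.

(i) For $x\in S$ consider the affine function $h_x(a)=\nabla u(x)\cdot F(x,a)$ on $A$. If it takes a negative value, one arc suffices.

The set $Z=\{x\in S:h_x\equiv0\}$ is compact. On $Z$ the first order coefficient in (\ref{eqtaylor}) vanishes for every list of available fields, and the second order one is continuous in $x$. A list that realizes (D$_2$) at a point of $Z$ thus realizes it at all nearby points of $Z$, and finitely many lists serve the whole of $Z$.

At any other point $x\in S$ we have $h_x\geq0$ and $h_x\not\equiv0$. The controls in (D$_2$) satisfy $\sum_ih_x(a_i)\leq0$, so they all lie in the proper exposed face $\{h_x=0\}$ of $A$. This face is a polytope, with a number of vertices bounded independently of $x$, and Lemma \ref{lemmerge} applies.

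(ii) Let $x\in S$. By Nagano's theorem \cite{na}, the orbit $O$ of $x$ under the available fields is an immersed submanifold, of dimension $r\leq n$, whose tangent spaces are spanned by the Lie algebra of these fields. Let $\gep>0$. Krener's construction (\cite{kre}, see also \cite[Chapter 8]{as}) on $O$ gives available fields $f_1,\dots,f_r$ and $t^*\in(0,\gep)^r$ such that $\Phi(t)=e^{t_rf_r}\circ\dots\circ e^{t_1f_1}(x)$ has rank $r$ at $t^*$. The points
$$e^{-t_1^*f_1}\circ\dots\circ e^{-t_r^*f_r}(\Phi(t)),\quad t\in(0,\gep)^r,$$
then cover a neighborhood of $x$ in $O$. By symmetry they are reached with at most $2n$ arcs, in time at most $2n\gep$. The end points of the balanced trajectories in (D$_k$) tend to $x$ in the topology of $O$, so this neighborhood meets $\{u<0\}$.
\end{proof}

\begin{rem}
If in addition $\partial\T$ is compact and $F$ has linear growth, then one exponent serves all of $\partial\T$, and $T$ is locally H\"older continuous in its domain by \cite[Lemma 3.5]{bfs}. In neither case of the theorem is there a general lower bound for $\theta$ in terms of the order and the dimension, see Examples \ref{exaplane} and \ref{exasymmetric}.
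\end{rem}

\section{Polynomial systems with an arbitrarily bad modulus}

Throughout this section $\alpha\in(0,1)$ is irrational, and constants may depend on $\alpha$ but not on $w$. We denote by $\|\cdot\|$ the distance to the nearest integer and set
\begin{equation}\label{eqN}
N_\alpha(\gep)=\min\{n\in\mathbb Z:\;n\geq0,\;\|n\alpha-1/2\|\leq\gep\}.
\end{equation}
The properties of this hitting time are in Lemma \ref{lemrotation} of the Appendix. We construct a homogeneous problem of order two, and one of order three with finitely many controls, whose gains satisfy
\begin{equation}\label{eqgain}
\mu(w)>0\;\hbox{ for all }w>0,\qquad\mu(w)\leq2^{-N_\alpha(Cw^{1/4})}\;\hbox{ for small }w>0.
\end{equation}

\subsection{The case of order two}

We regard $\C^2$ as $\R^4$ with its real scalar product, and put
$$\Lambda=\frac13\begin{pmatrix}i&0\\0&i\alpha\end{pmatrix},\qquad M=\frac23I+\Lambda,\qquad e_\pm=\frac1{\sqrt2}(1,\pm1).$$
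Then $\xi\cdot\Lambda\xi=0$ and $|M\xi|\leq\frac{\sqrt5}3|\xi|$. For $s>0$ the matrix $s^\Lambda=\exp(\Lambda\log s)$ is an isometry, and $s^M=s^{2/3}s^\Lambda$.

The state is $y=(s,\zeta,p,q)\in\R\times\C^2\times\R\times\R=\R^7$. A control value is a pair $b=(\xi,r)$, where $r\in[0,1]$ and $\xi$ is either a point of the closed unit ball of $\C^2$ or an additional isolated point $*$. We define
$$\begin{array}{lll}
v=(1,M\xi,r^3,r^4),\quad&\ell=\frac16|\xi|^4s+|\xi|^2\Lambda\xi\cdot\zeta,\quad&\hbox{if }|\xi|\leq1,\\[4pt]
v=(1,e_+,r^3,r^4),&\ell=(\frac32-w)s-e_+\cdot\zeta,&\hbox{if }\xi=*,
\end{array}$$
and $\Psi(y)=\frac34sq-p\,(e_-\cdot\zeta)$. This is a homogeneous problem of order two.

Let $\eta_s=\zeta_s/s$. Since $|\dot\zeta|\leq1$, we have $|\eta_s|\leq1$. Although $\ell$ is linear in the state, the next lemma shows that it penalizes every deviation from the equation $\dot\zeta=M\zeta/s$.

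\begin{lem}\label{lemexcess}
The cost can be written as
$$J_w(t,b)=\int_0^tsE(\eta_s,\xi_s)\,ds+\Gamma,$$
where $E$ is continuous and, for $|\eta|\leq1$:
\begin{itemize}
\item[(i)] if $|\xi|\leq1$, then $E(\eta,\xi)\geq c|\eta|^2|\eta-\xi|^2$ and $E(\xi,\xi)=0$;
\item[(ii)] $E(\eta,*)\geq\frac12|\eta-e_+|^2-w$ and $E(e_+,*)=-w$;
\item[(iii)] $\Gamma\geq\frac14t^2|\eta_t|^2\dist(\eta_t,\R_+e_-)^2$, and $\Gamma=0$ if $r$ is constant and $\eta_t=re_-$.
\end{itemize}
\end{lem}

\begin{proof}
Let $G(\eta,V)=|\eta|^2\eta\cdot V-\frac12|\eta|^4$. The function $|\zeta_s|^4/(4s^2)$ tends to $0$ as $s\to0$, and its derivative is $sG(\eta_s,\dot\zeta_s)$. The decomposition therefore holds with
$$E=\frac\ell s-G(\eta,\dot\zeta),\qquad\Gamma=\frac14t^2|\eta_t|^4+\Psi(y_t).$$

(i) Put $\Delta=|\eta|^2-|\xi|^2$. We have the identity
\begin{equation}\label{eqidentity}
E(\eta,\xi)=\frac12\Delta^2+\frac13|\xi|^2|\eta-\xi|^2-\Delta\,(\eta-\xi)\cdot M\xi,
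\end{equation}
since both sides expand to
$$\frac12|\eta|^4+\frac16|\xi|^4-\frac23|\eta|^2\eta\cdot\xi-\Delta\,\eta\cdot\Lambda\xi.$$
In particular $E(\xi,\xi)=0$. With $\rho=|\xi||\eta-\xi|$, (\ref{eqidentity}) gives
$$E\geq\frac12\Delta^2+\frac13\rho^2-\frac{\sqrt5}3|\Delta|\rho\geq c(\Delta^2+\rho^2),$$
because $\frac59<4\cdot\frac12\cdot\frac13$. If $|\eta|\leq2|\xi|$ then $|\eta||\eta-\xi|\leq2\rho$. Otherwise $|\eta||\eta-\xi|\leq\frac32|\eta|^2\leq2\Delta$. This proves (i).

(ii) For $|\eta|\leq1$ we have $G(\eta,e_+)\leq|\eta|^3-\frac12|\eta|^4\leq\frac12$. Hence
$$E(\eta,*)\geq1-e_+\cdot\eta-w\geq\frac12|\eta-e_+|^2-w,$$
with equalities at $\eta=e_+$.

(iii) Let $h=\max\{e_-\cdot\eta_t,0\}$. Since $\frac34r^4-hr^3\geq-\frac14h^4$ for $r\geq0$, with equality at $r=h$,
$$\Psi(y_t)=t\int_0^t\left(\frac34r_s^4-r_s^3\,e_-\cdot\eta_t\right)ds\geq-\frac14t^2h^4,$$
with equality if $r\equiv h$. It remains to note that
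$$|\eta_t|^4-h^4\geq|\eta_t|^2(|\eta_t|^2-h^2)=|\eta_t|^2\dist(\eta_t,\R_+e_-)^2.\qedhere$$
\end{proof}

\begin{prop}\label{proptwo}
The gain of this problem satisfies (\ref{eqgain}).
\end{prop}

\begin{proof}
We use the variable $Y_s=s^{-M}\zeta_s$, for which
\begin{equation}\label{eqY}
\eta_s=s^{-1/3}s^\Lambda Y_s,\qquad\dot\zeta_s-M\eta_s=s^{2/3}s^\Lambda\dot Y_s.
\end{equation}

\emph{The gain is positive.} Fix $w>0$ and use $\xi=*$ on $[0,1]$. Then $\eta_s=e_+$ there, and $\int_0^1sE\,ds=-w/2$. Let $\hat e$ be a unit vector. We keep $Y=e_+$ on $[1,2]$, move $Y$ from $e_+$ to $\hat e$ at constant velocity on $[2,3]$, and keep $Y=\hat e$ afterwards. By (\ref{eqY}) the corresponding control is
$$\xi_s=\eta_s+M^{-1}s^M\dot Y_s,\quad s\geq1.$$
Outside $[2,3]$ we have $\xi_s=\eta_s$, so $|\xi_s|=s^{-1/3}\leq1$ and $E=0$. On $[2,3]$ we have $|\eta_s|\leq2^{-1/3}$ and $|\xi_s-\eta_s|\leq C|\hat e-e_+|$. So if $\hat e$ is close enough to $e_+$, the control is admissible and $\int_2^3sE\,ds<w/2$.

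Now take $t=\exp(6\pi n)$ with $n\geq1$ an integer, so that $t^\Lambda$ is diagonal with entries $1$ and $\exp(2\pi in\alpha)$. Since $\alpha$ is irrational, we can choose $n$ so that $\hat e=t^{-\Lambda}e_-$ is as close to $e_+$ as required. Then $\eta_t=t^{-1/3}e_-$. With $r\equiv t^{-1/3}$ we obtain $\Gamma=0$ and $J_w(t,b)<0$.

\emph{The gain is small.} Let $\delta=w^{1/4}\leq1/2$ be small, and suppose that $J_w(t,b)<0$. By Lemma \ref{lemexcess}(ii),
\begin{equation}\label{eqaway}
E(\eta,*)\geq\delta^2/4\quad\hbox{if }|\eta-e_+|\geq\delta.
\end{equation}
Since the cost is negative, there are times $s\in(0,t]$ with $|\eta_s-e_+|\leq\delta$. After a change of scale, which preserves $J_w/t^2$, we may assume that the last one is $s=1$. As $\int_0^1sE\,ds\geq-w/2$, and $E\geq0$ after time $1$, we have
\begin{equation}\label{eqbudget}
J_w(t,b)\geq-w,\qquad\int_1^tsE\,ds+\Gamma\leq w.
\end{equation}
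For $s>1$ we have $E\geq c\delta^2|\eta_s|^2|\dot\zeta_s-M\eta_s|^2$. This follows from Lemma \ref{lemexcess}(i) if $\xi_s\neq*$, and from (\ref{eqaway}) otherwise. By (\ref{eqY}) and (\ref{eqbudget}),
$$\int_1^ts^{5/3}|Y_s|^2|\dot Y_s|^2ds\leq C\frac w{\delta^2}=C\delta^2.$$
The function $s^{-5/3}$ is integrable on $(1,+\infty)$, so the Cauchy-Schwarz inequality gives
$$\int_1^t|Y_s||\dot Y_s|\,ds\leq C\delta,$$
with $C$ independent of $t$. Since $|Y_1-e_+|\leq\delta$, this implies first that $|Y_s|^2\geq1-C\delta\geq1/4$ on $[1,t]$, and then that $|Y_t-e_+|\leq C\delta$.

On the other hand, Lemma \ref{lemexcess}(iii) together with (\ref{eqY}) and (\ref{eqbudget}) yields
$$\frac14t^{2/3}|Y_t|^2\dist(t^\Lambda Y_t,\R_+e_-)^2\leq w.$$
Thus the unit vector $t^\Lambda e_+$ lies within $C\delta$ of the ray $\R_+e_-$, and hence within $C\delta$ of $e_-$. With $\tau=(\log t)/(6\pi)\geq0$ this reads
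\begin{equation}\label{eqphase}
|\exp(2\pi i\tau)-1|+|\exp(2\pi i\alpha\tau)+1|\leq C\delta.
\end{equation}
Let $N=N_\alpha(C\delta)$. Lemma \ref{lemrotation}(ii) gives $t\geq2^\tau\geq2^{N-1/2}$. By (\ref{eqbudget}), $-J_w(t,b)/t^2\leq w\,2^{1-2N}\leq2^{-N}$, and we conclude by (\ref{eqscale}).
\end{proof}

\subsection{Order three with finitely many vector fields}

By Theorem \ref{thmholder}, finitely many vector fields cannot produce a counterexample at order two. At order three we can replace the spiral by two self-similar staircases.

The state is now $y=(y^1,y^2)\in\R^3\times\R^3$, and $s(y)$ is the sum of its six coordinates. Let $\lambda_1=2$ and $\lambda_2=2^{1/\alpha}$. For $h=1,2$, and with lower indices taken modulo $3$, put
$$c^h=(1,\lambda_h,\lambda_h^2),\qquad L^h_j(y)=\lambda_hy^h_{j+1}-y^h_{j+2}.$$
In this subsection
$$e_+=\rho_+(c^1,c^2),\qquad e_-=\rho_-(c^1,\sqrt{\lambda_2}\,c^2),$$
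where $\rho_+>\rho_->0$ are determined by $s(e_\pm)=1$. There are seven control values. For each of the six pairs $b=(h,j)$, the velocity $v$ is the unit vector of the coordinate $y^h_j$, and $\ell=L_j^h(y)^2$. For $b=*$ we set
$$v=e_+,\qquad\ell=|y-s(y)e_+|^2-w\,s(y)^2.$$
The final cost is $\Psi(y)=s(y)|y-s(y)e_-|^2$. This is a homogeneous problem of order three, and all coordinates are nondecreasing along its trajectories.

A coordinate can be raised at no cost when the other two in its block are in the ratio $\lambda_h$. The next lemma provides a phase that such moves preserve. It takes the place of the variable $Y$ above.

\begin{lem}\label{lemphase}
Let $\lambda>1$ and $\gamma(r)=\exp(2\pi i\log r/\log\lambda)$ for $r>0$. For $\xi\in(0,+\infty)^3$ define $\sigma=\xi_1+\xi_2+\xi_3$, $L_j=\lambda\xi_{j+1}-\xi_{j+2}$ and
$$\Theta(\xi)=\sum_{j=1}^3\chi_j\gamma(\xi_j),\qquad\chi_j=\frac{L_j}{(\lambda-1)\sigma}.$$
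Then $\Theta(1,\lambda,\lambda^2)=1$ and $\Theta(r\xi)=\gamma(r)\Theta(\xi)$ for $r>0$. Moreover, for every $c_o>0$ there is $C$ such that
$$|\partial_j\Theta|\leq C|L_j|/\sigma\quad\hbox{on }[c_o,+\infty)^3,\quad j=1,2,3.$$
In particular $\Theta$ is Lipschitz continuous on this set.
\end{lem}

\begin{proof}
The functions $\chi_j$ are homogeneous of degree zero and have sum $1$. The function $\gamma$ is multiplicative and $\gamma(\lambda)=1$. This gives the two identities. By cyclic symmetry it suffices to prove the estimate for $j=3$. Using $\sum_j\partial_3\chi_j=0$ we write
$$\partial_3\Theta=\chi_3\gamma'(\xi_3)+\partial_3\chi_3\,(\gamma(\xi_3)-\gamma(\xi_1))+\partial_3\chi_2\,(\gamma(\xi_2)-\gamma(\lambda\xi_1)).$$
On $[c_o,+\infty)$ both $\gamma$ and $\gamma'$ are bounded. Since $L_3$ does not depend on $\xi_3$, we have $\partial_3\chi_3=-\chi_3/\sigma$. So the first two terms are bounded by $C|\chi_3|$. In the third, $|\partial_3\chi_2|\leq C/\sigma$ and $|\gamma(\xi_2)-\gamma(\lambda\xi_1)|\leq C|L_3|$. The last assertion follows from $|L_j|\leq\lambda\sigma$.
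\end{proof}

\begin{prop}\label{propthree}
The gain of this problem satisfies (\ref{eqgain}).
\end{prop}

\begin{proof}
\emph{The gain is positive.} Starting from $y^h=rc^h$, raise the first coordinate to $r\lambda_h^3$, then the second to $r\lambda_h^4$, then the third to $r\lambda_h^5$. During each move the relevant $L^h_j$ vanishes. This cycle therefore multiplies $y^h$ by $\lambda_h^3$ at no cost.

Fix $w>0$. Use $*$ until $y=(c^1,c^2)$, at the cost $-w/(3\rho_+^3)$. Then multiply the coordinates of $y^2$, one after the other, by a factor $\vartheta>1$. The cost of this step tends to $0$ as $\vartheta\to1$. Finally perform $m$ cycles in the first block and $n$ in the second. The end point $(2^{3m}c^1,\vartheta\lambda_2^{3n}c^2)$ is a multiple of $e_-$, so that $\Psi$ vanishes there, if
$$\vartheta=\lambda_2^{3(m\alpha-n)+1/2}.$$
The numbers $m\alpha-n$ with $m,n\geq0$ are dense in $\R$. Hence this equation can be satisfied with $\vartheta>1$ arbitrarily close to $1$, and the total cost is then negative.

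\emph{The gain is small.} Let $2c_o$ be the least among the coordinates of $e_+$ and $e_-$, and let $\delta=w^{1/4}\leq c_o$ be small. Suppose that $J_w(t,b)<0$, and put $\eta_s=y_s/s$. When $|\eta_s-e_+|\geq\delta$, the running cost of $*$ is at least $s^2\delta^2/2$. The other running costs and $\Psi(y_t)$ are nonnegative. As before, there is a last time at which $|\eta_s-e_+|\leq\delta$, and after a change of scale it equals $1$. Then
\begin{equation}\label{eqbudgetthree}
J_w(t,b)\geq-w,\qquad\int_1^t\ell\,ds+t^3|\eta_t-e_-|^2\leq w.
\end{equation}
On $(1,t]$ we have $\ell\geq0$, and all coordinates of $y_s$ are at least $c_o$.

Let $\Theta_h,\gamma_h,\sigma_h$ be the functions of Lemma \ref{lemphase} for the block $y^h$ and $\lambda=\lambda_h$. We estimate the variation of $\Theta_h(y^h_s)$ on $[1,t]$. By (\ref{eqbudgetthree}), the control $*$ is used there for a total time at most $2w/\delta^2=2\delta^2$, so it contributes at most $C\delta^2$. The controls of the other block contribute nothing. On the set $I_h\subset[1,t]$ where a control $(h,j)$ is used we have $\dot\sigma_h=1$, and the contribution is at most
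$$C\int_{I_h}\frac{\sqrt\ell}{\sigma_h}\,ds\leq C\left(\int_1^t\ell\,ds\right)^{1/2}\left(\int_1^t\frac{\dot\sigma_h}{\sigma_h^2}\,ds\right)^{1/2}\leq C\left(\frac w{3c_o}\right)^{1/2}.$$
Consequently $|\Theta_h(y^h_t)-\Theta_h(y^h_1)|\leq C\delta^2$ for $h=1,2$, with $C$ independent of $t$.

At the two ends we have $|y_1-e_+|\leq\delta$ and $|\eta_t-e_-|\leq\delta^2$. Since $\gamma_2(\sqrt{\lambda_2})=-1$, Lemma \ref{lemphase} gives
$$\Theta_h(y^h_1)=\gamma_h(\rho_+)+O(\delta),\qquad\Theta_h(y^h_t)=\gamma_h(t)\Theta_h(\eta^h_t)=(-1)^{h-1}\gamma_h(t\rho_-)+O(\delta).$$
Now $\gamma_1(2^\tau)=\exp(2\pi i\tau)$ and $\gamma_2(2^\tau)=\exp(2\pi i\alpha\tau)$. Hence $\tau=\log_2(t\rho_-/\rho_+)$ satisfies (\ref{eqphase}). By Lemma \ref{lemrotation}(ii), $|\tau|\geq N-1/2$ with $N=N_\alpha(C\delta)$. Since $\tau\geq\log_2(\rho_-/\rho_+)$ and $N\to+\infty$ as $w\to0$, the number $\tau$ is positive for small $w$. Thus $t\geq2^\tau\geq2^{N-1/2}$, and (\ref{eqbudgetthree}) gives $-J_w(t,b)/t^3\leq2^{-N}$.
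\end{proof}

\subsection{The minimum time function}

We can now prove the main result.

\begin{thm}\label{thmmain}
Let $(k,n)=(2,9)$ or $(k,n)=(3,8)$, and let $\T=\{x\in\R^n:x_n\leq0\}$. For every irrational $\alpha\in(0,1)$ there is an affine system in $\R^n$ with the following properties.
\begin{itemize}
\item[(i)] The vector fields are polynomials of degree at most four. The control set is compact, convex, semialgebraic and symmetric about the origin. If $k=3$ it is the cube $[-1,1]^9$.
\item[(ii)] Condition (D$_k$), and hence (\ref{eqpoint}), holds at every $x_o\in\partial\T$. The function $T$ is finite and continuous in $\R^n$.
\item[(iii)] There are points $x^{(j)}\notin\T$, $x^{(j)}\to0$, with $T(x^{(j)})\geq c|\log d(x^{(j)})|^{-5}$. In particular (\ref{eqdist}) fails at $x_o=0$ for every $\theta>0$.
\end{itemize}
Moreover, for every modulus $\omega$ there is a dense $G_\delta$ set of irrational $\alpha\in(0,1)$ for which (\ref{eqbad}) holds.
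\end{thm}

\begin{proof}
Take the homogeneous problem of Section 4.1 if $k=2$ and that of Section 4.2 if $k=3$, and form the affine system of Remark \ref{remaffine}. In the second case $\mathcal F$ has $7+2$ elements. This gives (i).

Propositions \ref{proptransfer}, \ref{proptwo} and \ref{propthree} give (D$_k$) on the whole boundary. Along $g_2$ we have $z_t=z+wt-t^2/2$, so $T$ is finite and locally bounded. Continuity follows by the usual argument. Trajectories issuing from a bounded set stay bounded for bounded times, because $\dot y,\dot w$ are bounded and $\dot z$ does not depend on $z$. A nearly optimal control for $x$ therefore brings a nearby point $x'$ within $C|x-x'|$ of the target. By (\ref{eqpoint}) and compactness, $T\to0$ as $d\to0$, uniformly on bounded sets. Exchanging $x$ and $x'$ completes the proof of (ii).

For small $\gep>0$ let $w=\gep^5$. Then $Cw^{1/4}\leq\gep$, and (\ref{eqgain}) gives $\mu(w)\leq2^{-N_\alpha(\gep)}$. By (\ref{eqtransfer}), the points $x_\gep=(0,\gep^5,2^{-N_\alpha(\gep)})$ satisfy
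\begin{equation}\label{eqfinal}
d(x_\gep)=2^{-N_\alpha(\gep)},\qquad T(x_\gep)\geq c\gep^5,
\end{equation}
and they tend to the origin as $\gep\to0$. Along the sequence of Lemma \ref{lemrotation}(iii) we have $\gep\geq c/|\log d(x_\gep)|$, which proves (iii). Finally, if $\alpha$ belongs to the set of Lemma \ref{lemrotation}(iv), then (\ref{eqfinal}) gives $T(x_\gep)/\omega(d(x_\gep))\geq c/\gep$ along a sequence $\gep\to0$.
\end{proof}

\begin{rem}
For $k=3$ and $\alpha=\log2/\log9$ we have $\lambda_2=9$, and all coefficients of the system are rational. For every irrational $\alpha$, Proposition \ref{propbounded} shows that the number of vector fields needed in (D$_k$) is unbounded in each neighborhood of the origin, although the order is bounded. We have not tried to minimize the dimensions, and we do not decide whether (D$_3$) on the whole boundary implies (\ref{eqdist}) for strictly convex control sets.
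\end{rem}

\begin{rem}
The phenomenon extends to manifolds with boundary of any codimension $h$. Add variables $x'\in\R^h$ with $\dot x'\in[-1,1]^h$, and take the target $\T\times\{0\}$. Since the zero field is available in our systems, the new minimum time lies between $T(x)$ and $T(x)+|x'|$. So (\ref{eqpoint}) holds at every point of the new target, and the lower bounds of Theorem \ref{thmmain} persist on $\{x'=0\}$.
\end{rem}

\section{Examples}

In all the examples the target is $\{z\leq0\}$.

\begin{exa}\label{exaplane} (Loss of exponent at order two.)
In the plane with variables $(w,z)$, let the available fields be the convex combinations of $(-1,w)$ and $(0,-\varphi(w))$. Here $\varphi$ is even, vanishes at $0$ and is strictly increasing on $[0,+\infty)$. The second field gives (D$_1$) where $w\neq0$, and the first gives (D$_2$) at the origin. Start at $(w,w\varphi(w))$ with $w>0$. For $t<w$ we have $0<w_t\leq w$, hence $\dot z\geq-\varphi(w)$. Therefore
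$$T(w,w\varphi(w))\geq w.$$
For $\varphi(w)=w^{2N}$, Theorem \ref{thmholder}(i) applies, and its exponent is at most $1/(2N+1)$. For a smooth $\varphi$ that is flat at $0$, (\ref{eqdist}) fails for every $\theta$. So analyticity cannot be dropped from that result.
\end{exa}

\begin{exa}\label{exasymmetric} (Loss of exponent for symmetric systems.)
In $\R^3$ with variables $(y,w,z)$ let $F=a_1f_1+a_2f_2$, $|a|\leq1$, where
$$f_1=(1,0,y^2-w^2),\qquad f_2=(0,0,w^{2N}).$$
Condition (D$_1$) holds at all boundary points but the origin, where $-f_1$ gives (D$_3$). Start at $(w,w,w^{2N+1})$ with $w>0$. The quantity $z-(y^3/3-w^2y)$ changes with speed at most $w^{2N}$. For $t<w$ we have $y_t>0$, and on $y>0$ the function $y^3/3-w^2y$ is least at $y=w$. Hence $z_t>0$ for $t<w$, and the exponent in Theorem \ref{thmholder}(ii) is at most $1/(2N+1)$. So the exponent $1/k$, which \cite{so2} obtains for symmetric systems when $k=2$, can be lost when $k=3$.
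\end{exa}

\begin{exa} (A logarithmic lower bound in $\R^5$.)
A smaller system suffices if we only want to exclude H\"older continuity. Consider the problem of order two with $y=(s,\zeta)\in\R\times\C$, controls $b\in\C$, $|b|\leq1$, and
$$v=(1,b),\qquad\ell=s|b|^2-2w\,(i\zeta)\cdot b,\qquad\Psi=0.$$
For $\nu\geq0$, the substitution $\tau=\log(s+\nu)$, $\zeta=\exp(iw\tau)\phi(\tau)$ gives
\begin{equation}\label{eqhardy}
\int\left((s+\nu)|\dot\zeta|^2-2w\,(i\zeta)\cdot\dot\zeta\right)ds=\int\left(|\phi'|^2-w^2|\phi|^2\right)d\tau.
\end{equation}
First take $\nu=0$. Let $\zeta=0$ for $s\leq1$, and $\phi=\gep\sin w\tau$ for $0\leq\tau\leq3\pi/(4w)$. The control is admissible for small $\gep$ and the cost is $-\gep^2w/2$, so $\mu(w)>0$.

Next take any control on $[0,1]$ and $\nu=1/(\exp(\pi/(2w))-1)$. Then $\tau$ ranges over an interval of length $\pi/(2w)$, and $\phi$ vanishes at its left end. By Wirtinger's inequality (\ref{eqhardy}) is nonnegative. Hence $J_w(1,b)\geq-\nu$, that is $\mu(w)\leq\nu$.

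By Proposition \ref{proptransfer}, the associated system in $\R^5$ satisfies (D$_2$) on the whole boundary, and at the points $x=(0,w,\nu)$, $0<w\leq1$,
$$T(x)\geq\frac c{\log(1+1/d(x))}.$$
\end{exa}

\section{Appendix: hitting times of an irrational rotation}

We prove here the elementary properties of the function (\ref{eqN}) that were used in Section 4.

\begin{lem}\label{lemrotation}
Statements (i)--(iii) hold for every irrational $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] $N_\alpha(\gep)$ is finite, nonincreasing in $\gep>0$, and tends to $+\infty$ as $\gep\to0$.
\item[(ii)] If $\tau\in\R$ and $|\exp(2\pi i\tau)-1|+|\exp(2\pi i\alpha\tau)+1|\leq\gep$, then $|\tau|\geq N_\alpha(\gep)-1/2$.
\item[(iii)] There is a sequence $\gep_j\to0$ with $N_\alpha(\gep_j)\geq1/(8\gep_j)$.
\item[(iv)] For every modulus $\omega$ there is a dense $G_\delta$ set of irrational $\alpha\in(0,1)$ such that $\omega(2^{-N_\alpha(\gep)})\leq\gep^6$ along a sequence $\gep\to0$.
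\end{itemize}
\end{lem}

\begin{proof}
(i) The sequence $n\alpha$, $n\geq0$, is dense modulo $1$ and never equals $1/2$ modulo $1$.

(ii) Since $|\exp(2\pi ir)-1|\geq\|r\|$, we have $\|\tau\|+\|\alpha\tau-1/2\|\leq\gep$. An integer $n$ nearest to $\tau$ then satisfies $\|n\alpha-1/2\|\leq\gep$, and so does $-n$. Thus $|n|\geq N_\alpha(\gep)$.

(iii) Let $q_j$ be the denominators of the convergents of $\alpha$. For large $j$ and $0<m<q_j$ one has $\|m\alpha\|\geq\|q_{j-1}\alpha\|>1/(2q_j)$, see \cite{kh}. Let $\gep_j=1/(4q_j)$ and $n=N_\alpha(\gep_j)$. Then $n\geq1$ and $\|2n\alpha\|\leq1/(2q_j)$, so $2n\geq q_j$.

(iv) Fix $j\geq1$ and a rational $p/q\in(0,1)$ with $q$ odd. Then $\|np/q-1/2\|\geq1/(2q)$ for all $n$. Choose $0<\gep<\min\{1/j,1/(2q)\}$, and then $n_o$ with $\omega(2^{-n_o})\leq\gep^6$. The finitely many inequalities $\|n\alpha-1/2\|>\gep$, $0\leq n\leq n_o$, hold for $\alpha$ in an open interval around $p/q$. For irrational $\alpha$ in this interval $N_\alpha(\gep)>n_o$, hence $\omega(2^{-N_\alpha(\gep)})\leq\gep^6$. As $p/q$ varies, these intervals cover an open dense subset $O_j$ of $(0,1)$. By Baire's theorem the irrational numbers in $\bigcap_jO_j$ form a dense $G_\delta$ set, and it has the required property.
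\end{proof}

\begin{thebibliography}{99}

\bibitem{ag} A. A. Agrachev, Is it possible to recognize local controllability in a finite number of differentiations?, in: Open Problems in Mathematical Systems and Control Theory, Springer, 1999, 15--18.

\bibitem{as} A. A. Agrachev and Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, 2004.

\bibitem{bcd} M. Bardi and I. Capuzzo-Dolcetta, Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations, Birkh\"auser, 1997.

\bibitem{bf} M. Bardi and M. Falcone, An approximation scheme for the minimum time function, SIAM J. Control Optim. 28 (1990), 950--965.

\bibitem{bfs} M. Bardi, E. Feleqi and P. Soravia, Regularity of the minimum time and of viscosity solutions of degenerate eikonal equations via generalized Lie brackets, arXiv:1907.02399.

\bibitem{vdd} L. van den Dries, A generalization of the Tarski-Seidenberg theorem, and some nondefinability results, Bull. Amer. Math. Soc. 15 (1986), 189--193.

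\bibitem{fu} A. T. Fuller, Study of an optimum non-linear control system, J. Electronics Control 15 (1963), 63--71.

\bibitem{hk} P. Haim-Kislev, On the symplectic size of convex polytopes, Geom. Funct. Anal. 29 (2019), 440--463.

\bibitem{kaw} M. Kawski, Control variations with an increasing number of switchings, Bull. Amer. Math. Soc. 18 (1988), 149--152.

\bibitem{kh} A. Ya. Khinchin, Continued Fractions, University of Chicago Press, 1964.

\bibitem{ko} M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

\bibitem{kq} M. Krastanov and M. Quincampoix, Local small time controllability and attainability of a set for nonlinear control system, ESAIM Control Optim. Calc. Var. 6 (2001), 499--516.

\bibitem{kre} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974), 43--52.

\bibitem{mr} A. Marigonda and S. Rigo, Controllability of some nonlinear systems with drift via generalized curvature properties, SIAM J. Control Optim. 53 (2015), 434--474.

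\bibitem{na} T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, J. Math. Soc. Japan 18 (1966), 398--404.

\bibitem{so2} P. Soravia, A degenerate elliptic equation for second order controllability of nonlinear systems, arXiv:1911.11628.

\bibitem{so} P. Soravia, A Hamiltonian approach to small time local attainability of manifolds for nonlinear control systems, arXiv:2208.13476.

\bibitem{tr} E. Tr\'elat, Global subanalytic solutions of Hamilton-Jacobi type equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 23 (2006), 363--387.

\bibitem{vi} T. Vijayaraghavan, Sur la croissance des fonctions d\'efinies par les \'equations diff\'erentielles, C. R. Acad. Sci. Paris 194 (1932), 827--829.

\end{thebibliography}

\end{document}
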